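# A randomized $O(mn^{3/4+\varepsilon})$ algorithm for the inverse maximum perfect matching problem under the bottleneck-type Hamming distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $M$ be a perfect matching of an undirected network with $n$ nodes, $m$ arcs and real profits. We seek a change of the profits, within prescribed bounds, that makes $M$ a maximum perfect matching and minimizes the largest penalty of a changed arc. Tayyebi solved this problem in $O(n^3\log n)$ time, and Gabow's matching algorithm lowers his bound to $O(n(m+n\log n)\log n)$. For every fixed $\varepsilon>0$, we give a strongly polynomial randomized algorithm that takes $O(mn^{3/4+\varepsilon})$ time and is correct with high probability. This saves a polynomial factor at every density. The algorithm uses, as a subroutine, the almost-linear-time maximum-cardinality matching algorithm of a 2026 preprint by OpenAI.

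**Keywords:** Inverse problem, Hamming distance, perfect matching, strongly polynomial algorithm

**AMS Subject classification:** 05C70, 05C85

## 1. Introduction

Let $G(V,A,\mathbf c)$ be a simple undirected network with $n$ nodes, $m$ arcs and a real profit vector $\mathbf c$. A perfect matching is a set of arcs that covers every node exactly once. We are given such a matching $M$ and, for every arc $e$, a penalty $w_e\ge0$ and finite bounds $l_e,u_e\ge0$. The inverse maximum perfect matching problem under the bottleneck-type Hamming distance is

$$
\begin{aligned}
&\min\ \max\big(\{0\}\cup\{w_e:\hat c_e\ne c_e\}\big),\\
&M\text{ is a maximum perfect matching of }G(V,A,\hat{\mathbf c}),\\
&-l_e\le \hat c_e-c_e\le u_e\qquad\forall e\in A.
\end{aligned}\tag{1}
$$

Inverse perfect matching was studied under the $l_1$ and $l_\infty$ norms by Liu and Zhang [14]. For the problem (1), Liu and Yao [13] obtained the bound $O(mn^3)$. Tayyebi [17] reduced it to $O(n^3\log n)$ by a binary search over the penalties, a device that Duin and Volgenant [5] had used for the assignment problem. Bérczi, Mendoza-Cadena and Varga [2] treated the same objective for any problem that has an optimization oracle.

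Each step of the binary search tests whether $M$ is optimal. Gabow's algorithm [8] therefore gives $O(n(m+n\log n)\log n)$ time. To our knowledge, this is the best strongly polynomial bound in the literature for general networks, with or without randomization. Faster tests exist for integers of moderate size [4] and for bipartite networks [9].

In this article, we solve the problem (1) in $O(mn^{3/4+\varepsilon})$ time for every fixed $\varepsilon>0$, with error probability at most $1/n$. The data are arbitrary reals, and arithmetic operations and comparisons have unit cost. The bound relies on the cardinality matching algorithm of the preprint [15].

The test follows Tardos's principle [16] of using an approximate solution to remove part of the problem permanently. Random paths predict the optimal dual values, and the total number of wrong predictions is small. The main tool is a scaling procedure whose running time depends on the number of wrong predictions.

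We borrow several ideas. The description of blossoms by thresholds is due to Cygan, Gabow and Sankowski [3]. Scaling with cardinality matchings goes back to Gabow [7], and our passage from one scale to the next is that of Duan, Pettie and Su [4]. We also use the charging rule of Bar-Yehuda and Even [1], the perturbation argument of Kalai and Vempala [10], ball growing as in [11], and reinsertion of separators as in [12].

Section 2 develops the algorithm. Section 3 discusses the bipartite case and compares the bounds, and Section 4 concludes.

## 2. Inverse perfect matching problem

Let $0=w_0\le w_1\le\dots\le w_m$ list zero and the penalties. Define $\hat{\mathbf c}^{(k)}$ by changing every arc $e$ with $w_e\le w_k$ to $c_e+u_e$ if $e\in M$, and to $c_e-l_e$ otherwise.

**Lemma 1** ([17, Theorem 1 and Corollaries 1, 2]). *Feasibility of $\hat{\mathbf c}^{(k)}$ is monotone in $k$. If no such vector is feasible, then neither is the problem (1). Otherwise the first feasible one is optimal.*

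Thus $O(\log n)$ optimality tests suffice. From now on we negate the profits, so that $c$ is a cost and *optimal* means cheapest. Until the end of Section 2.5, we assume that $M$ is optimal and construct a dual solution that proves it.

Fix a small $\delta>0$. Let $g=\Theta(n^\delta)$ be an even integer and let $d=\lceil m/n\rceil$. The notation $\tilde O$ hides powers of the logarithm of the original input size. Networks with boundedly many nodes are solved directly, so we may take $n$ large.

### 2.1. Matching tools

**Definition 1.** A *state* consists of a matching $N$, a laminar family of Edmonds blossoms with respect to $N$, node values $y$ and blossom values $z_B\ge0$ such that
$$y(u)+y(v)-\sum_{B\ni u,v}z_B\le c(uv)\tag{2}$$
for every arc. Equality is required on $N$ and on the cycles that define the blossoms. A *certificate* is a state with $N$ perfect. An *$\eta$-certificate* is a certificate for costs that differ from $c$ by at most $\eta$ on each arc.

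Put $\mathrm{val}=y(V)-\sum_Bz_B(|B|-1)/2$. If a matching $L$ leaves exactly the set $X$ exposed, then (2) gives
$$c(L)\ge \mathrm{val}-y(X),\qquad\text{with equality for }L=N.\tag{3}$$
To *liquidate* $B$ is to subtract $z_B/2$ from $y$ on $B$ and discard $B$. This preserves (2) and lowers $\mathrm{val}$ by $z_B/2$.

A *$v$-matching* covers all nodes except $v$. A network is *critical* if it has a $v$-matching for every $v$. The least cost of a $v$-matching is denoted by $\mu(v)$. We use three known results.

* **(T1)** [6, 8] An Edmonds search takes $O(m+n\log n)$ time. It maintains a state and raises $y$ on the exposed nodes at a common rate, until it augments $N$ or shows that this is impossible.
* **(T2)** [3, 7] Let $K$ be critical. From a certificate for $K-r$, one search from $r$ reaches a state in which $V(K)$ is a blossom. For each $v$ there is then a $v$-matching of tight arcs with $(|B|-1)/2$ arcs in each blossom $B$. Hence $\mu(v)=\mathrm{val}-y(v)$.
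* **(T3)** [15] A randomized algorithm with worst-case time $(n+m)^{1+o(1)}$ finds a maximum-cardinality matching in a simple graph with probability at least $2/3$.

We repeat each call of (T3) logarithmically often and assume that all calls succeed.

By (T1), a certificate can be extended to $k$ new nodes with $O(k)$ searches, provided that a perfect matching exists. The new nodes start exposed, with sufficiently small values $y$.

One search also suffices to change the arcs at a node $v$. Add a new copy of $v$, attach a pendant node to the old copy, and augment. The old copy is now the base of all blossoms that contain it. Liquidate these from the outside in, and remove the old copy with its pendant.

### 2.2. Reducing a critical network

In a critical network $K$, define
$$h(uv)=c(uv)+\mu(u)+\mu(v).$$
For $u\ne v$, let $U(u,v)$ be the minimum, over all $u$–$v$ paths, of the largest value of $h$ on the path. Put
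$$t(u,v)=U(u,v)-\mu(u)-\mu(v).$$
A *level set* is the node set of a component of $\{e:h(e)\le\lambda\}$ for some $\lambda$. Level sets form a laminar family. Our critical networks come with an optimal $r$-matching, again called $M$, and we write $K^-=K-r$.

**Lemma 2.**

(a) *Every optimal $v$-matching uses only arcs with $h=U$ and has $(|S|-1)/2$ arcs inside each level set $S$.*

(b) *Every arc satisfies $t(u,v)\le c(uv)$. Every partition of $V(K)-v$ into pairs has $t$-sum at least $\mu(v)$.*

(c) *Given $\mu$ and $M$, a certificate for $K^-$ can be built in $\tilde O(m)$ time.*

(d) *Partition a level set $S$ into level sets $P$, and let $\mu_P$ refer to $K[P]$. Form $Q$ from $K[S]$ by contracting the parts, giving an arc with ends $u\in P$, $v\in P'$ the cost $c(uv)+\mu_P(u)+\mu_{P'}(v)$, and deleting any arcs with $h>U$. Then $Q$ is critical and, for some constant $\kappa$,*
$$\mu_Q(P)+\mu_P(v)=\mu_S(v)=\mu(v)-\kappa\quad(v\in P),\qquad h_Q=h-2\kappa,\quad U_Q=U-2\kappa.$$
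*Moreover, $M$ induces optimal near-perfect matchings in $Q$ and in every $K[P]$.*

*Proof.* Take the state of (T2) and put $U'(u,v)=2\,\mathrm{val}-\sum_{B\ni u,v}z_B$. Then $h\ge U'$ on all arcs, with equality on tight arcs. The function $U'$ satisfies the ultrametric inequality, and tight arcs connect every blossom. Hence $U=U'$. It follows that $t$ is the left side of (2), and that the proper level sets with more than one node are the proper blossoms with $z_B>0$. Summing over pairs gives (b), and the equality case gives (a).

For (c), let $\lambda(S)$ be the largest value of $U$ within $S$. Set $y=\lambda(V(K))/2-\mu$. For a proper level set $S$ with $|S|>1$ and parent $S'$, set $z_S=\lambda(S')-\lambda(S)$. The left side of (2) is again $t$. By (a), the tight arcs of $S$ form a critical graph after its children are contracted, and $M$ is near-perfect there. An unweighted search in this graph supplies the nested odd cycles. These graphs are arc-disjoint, which gives the time bound. Finally, liquidate the blossoms containing $r$ and remove $r$.

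For (d), let $v\in P$. By (a), an optimal $v$-matching splits into a perfect matching of $K-S$, a $P$-matching of $Q$, and near-perfect matchings of the parts. Conversely, compatible pieces of this kind combine. This proves the first identities, with $\kappa$ the optimal cost on $K-S$, and hence the identity for $h_Q$. The same exchange of pieces applies to $M$.

Each level set is connected by arcs that have smaller $h$ than all arcs leaving it. Therefore restriction and contraction preserve $U$ up to the shift. Arcs with $h>U$ do not affect $U$. □

The following procedure is applied when the nodes of $K$ are disjoint subsets of a ground set. Together they cover more than half of it, and none does so alone.

**Procedure Reduce.** The input is $K$ with an $\eta$-certificate for $K^-$.

1. Use (T2) to find $f$ with $|f-\mu|\le\gamma:=n\eta$. Define $h_f$, $U_f$, $\lambda_f$ and level sets with $f$ in place of $\mu$.
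2. Call such a set $S$ *stable* if it is a singleton or all arcs leaving it have $h_f>\lambda_f(S)+4\gamma$. Take the smallest stable set $S$ that covers more than half of the ground set. Partition it into its maximal proper stable subsets $P$.
3. Find each $\mu_P$ by a recursive call on $K[P]^-$ and (T2).
4. Form $Q$ as in Lemma 2(d), deleting the arcs with $h_f>\lambda_f(S)+4\gamma$.

**Lemma 3.** *Lemma 2(d) applies to this construction. Some interval of length $O(n^2\eta)$ contains $\lambda_f(S)$, the values $h(e)$ for all arcs of $Q$, and the values $U(u,v)$ for all $u,v$ in different parts.*

*Proof.* We have $|h_f-h|\le2\gamma$ and $|U_f-U|\le2\gamma$. So stable sets are true level sets, and deleted arcs have $h>U$. For $u,v$ in different parts, consider the chain of $f$-level sets that contain both and lie properly inside $S$. None of these sets is stable. Hence $\lambda_f(S)-4n\gamma\le U_f(u,v)\le\lambda_f(S)$. The remaining arcs satisfy $U_f\le h_f\le\lambda_f(S)+4\gamma$. □

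A reduction can be undone once $\mu_Q$ is known. Lemma 2(d) gives $\mu_S$. We contract $S$ in $K$, make a recursive call on $(K/S)^-$, and recover $\mu$ by (T2) and Lemma 2(d). Apart from recursion, both directions take $\tilde O(m)$ time.

### 2.3. Correcting a predicted dual solution

Let $H$ have at most $n$ nodes, at most $m$ arcs and an optimal perfect matching $M$. Its nodes have positive integer weights $\omega(v)\ge\deg(v)/d$.

**Definition 2.** A *link* between distinct nodes $a,b$ is either an arc $ab$, or an alternating $a$–$b$ path $P$ whose first and last arcs belong to $M$. Its *excess* under a node vector $q$ is, respectively,
$$q(a)+q(b)-c(ab)\qquad\text{or}\qquad c(P\cap M)-c(P\setminus M)-q(a)-q(b).$$
An arc of $M$ gives a link of each kind. A *packing* is a list of links, possibly with repetitions, in which every node $v$ is an end at most $\omega(v)$ times.

Both procedures below charge nodes. A node $v$ is *released* when it has received $\omega(v)$ charges. An arc is *explicit* if it has a released end. After $k$ charges there are at most $k$ released nodes and at most $kd$ explicit arcs.

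**Lemma 4.** *Let $q_\tau=p+\tau\chi$, where $p$ is a real node vector and $\chi$ is a vector of signs. In $\tilde O(m)$ time one can find $\nu\ge0$ and a $3\nu$-certificate with the following property. If $\nu>0$, then for every real $\tau$ there is a packing of $s_0=\lceil\sqrt n\rceil$ links with excess at least $\nu$ under $q_\tau$.*

*Proof.* Let $H'$ consist of $M$ and the explicit arcs. Consider all links between unreleased nodes that are arcs of $H$ or paths in $H'$. Their excesses are affine in $\tau$, with slopes $-2$, $0$ or $2$. Minimize over $\tau$ the maximum of zero and these excesses.

If the minimum is zero, stop. Otherwise, there are one or two links whose largest excess is at least this minimum for every $\tau$. Charge each of their at most four ends once, and repeat. Perform at most $s_0$ rounds, and let $\nu$ be the smallest minimum seen. If $\nu>0$, choosing a suitable link from each round gives the packing.

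In each round we need only the best link of each kind for each pair of signs. Sorted lists supply the links that consist of one arc. For longer paths, maintain a certificate for the explicit arcs together with the arcs of $M$ that meet them. This network has $O(s_0d)$ arcs, and a release costs one search.

To find the best path, add two nodes. Join each to the unreleased nodes $v$ of the required sign in this network, at cost $p(v)$, and perform one search. Since $M$ is optimal, the resulting matching identifies the best path, if one exists. All rounds together take $\tilde O(m+s_0^2d)=\tilde O(m)$ time.

Return to the round and the value $\tau$ that gave $\nu$. Extend its certificate to all of $H'$. Add exposed nodes $\alpha,\beta$, each joined to every unreleased $v$ at cost $q_\tau(v)+\nu$. By the bound on excesses, every perfect matching of this network costs at least $c(M)$.

Start a search with $y(\alpha)=y(\beta)$ sufficiently negative, and stop it when these values reach zero. An earlier augmentation is impossible, as it would give a matching of cost $c(M)+2y(\alpha)$. No blossom contains both $\alpha$ and $\beta$, so (2) gives $y(v)\le q_\tau(v)+\nu$ for every unreleased $v$. Liquidate the blossoms containing $\alpha$ or $\beta$, and remove these two nodes. The result is a certificate for $H'$, and every other arc of $H$ violates (2) by at most $3\nu$. □

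**Lemma 5.** *Let $\eta>0$, let $s$ be an integer with $\sqrt n\le s\le n^2$, and suppose that $|c(uv)-q(u)-q(v)|\le n^{O(1)}\eta$ for all arcs. In $\tilde O(sd\,n^{1/2+2\delta})$ time one can find either a $7\eta$-certificate or a packing of $s$ links with excess greater than $\eta$ under $q$.*

*Proof.* Subtracting $q(u)+q(v)$ from each cost, we may assume that $q=0$. To *record* a link is to add it to the packing and charge its two ends, which will always be unreleased. We stop if $s$ links have been recorded. Thus the set $R$ of released nodes has size at most $2s$.

*Preparation.* While a link consisting of one arc has unreleased ends and excess greater than $\eta$, record it. Then, on arcs with two unreleased ends, set the cost to zero if it is negative or the arc is in $M$. The resulting costs $\tilde c$ differ from $c$ by at most $\eta$.

Choose a constant $k$ such that the units $\theta_i=\eta g^{k-i}$ satisfy $\theta_0\ge\max|\tilde c|$. For $1\le i\le k$, define $c_i$ by rounding $\tilde c$ to a multiple of $2\theta_i$. On $M$ we round down. Elsewhere we round up and then add $4\theta_i$. Put $c_0=0$. Then $|c_i-\tilde c|\le6\theta_i$ and, for $i\ge1$,
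$$c_i\le c+\eta\ \text{ on }M,\qquad c_i\ge c+4\eta\ \text{ elsewhere}.\tag{4}$$

In scale $i$ we maintain a state for $c_i$ with three properties:

* The matching $N$ and the blossoms use only explicit arcs.
* Unreleased nodes have $y\le0$.
* All values $y$ and $z/2$ are multiples of $\theta_i$.

Arcs that are not explicit have $c_i\ge0$, so they satisfy (2) automatically. Outermost blossoms with $z=0$ are always dissolved.

An exposed node is *parked* if it is unreleased and has $y=0$. Otherwise it is *active*. Extend $N$ to $\bar N$ by all arcs of $M$ with two parked ends. These arcs have cost zero and are tight. Let $X$ be the set exposed by $\bar N$. Scale $i$ ends when
$$|X|\le f_i:=16^i s/\sqrt n.$$
For scale $0$ take $N=\emptyset$, $y=0$ and no blossoms, and regard $M$ as its final extended matching.

*Starting scale $i$.* Let $\bar N'$ and $X'$ be the final extended matching and exposed set of scale $i-1$. Empty $N$ and lower $y$ on $R$ by $12\theta_{i-1}$. This establishes (2) for $c_i$. Liquidate all *large* blossoms, meaning those with more than $g\sqrt n$ nodes.

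In each remaining outermost blossom, solve the maximum-weight matching problem on the explicit arcs, with weights $y(u)+y(v)-c_i(uv)$. The matching need not be perfect. Edmonds' algorithm returns nonnegative node duals, which we subtract from $y$. Its matching, blossoms and blossom duals replace the old ones.

The old values $z$ are dual feasible for this subproblem, so the replacement does not lower $\mathrm{val}$. The weights are multiples of $2\theta_i$, so the new duals have the required divisibility. All subproblems together take $\tilde O(g\sqrt n\,sd)$ time.

While $|X|>f_i$, we perform one of the following two steps.

*Release step: fewer than $|X|/4$ nodes are active.* At least $|X|/4$ of the $|X|/2$ paths in $M\triangle\bar N$ have two parked ends. We record these paths.

To check the excess of such a path $P$, apply (3) to $\bar N\triangle P$. Since $y$ vanishes at both ends, we get $c_i(P\cap M)\ge c_i(P\setminus M)$. By the definition of $\bar N$, the path has $a\ge1$ arcs outside $M$. It has $a+1$ arcs in $M$. By (4), its excess is at least $4a\eta-(a+1)\eta>\eta$. Since $|X|>s/\sqrt n$, there are $O(\sqrt n)$ release steps.

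*Dual step: at least $|X|/4$ nodes are active.* Take the graph of tight explicit arcs, on the ends of all explicit arcs, and contract its outermost blossoms. Call a resulting node *optional* if it contains an unreleased node with $y=0$, and *mandatory* otherwise.

We find a matching $N^*$ that exposes as few mandatory nodes as possible, say $a$ of them. To do so, take two copies of the graph, join each optional node to its twin, and apply (T3). The doubled graph has a matching that exposes only $2a$ nodes, and every matching exposes at least $a$ mandatory nodes in each copy. So either copy of a maximum matching serves as $N^*$.

Switch $N$ along those paths of $N\triangle N^*$ on which switching exposes no new mandatory node. On each other path, $N$ covers at least as many mandatory nodes as $N^*$. The new matching therefore also exposes exactly $a$ mandatory nodes. Lift it through the blossoms, choosing an unreleased node with $y=0$ as the base of each exposed optional blossom. No new active node appears.

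Split the remaining active nodes by the parity of $y/\theta_i$, and grow Edmonds' alternating forest from the larger class. The minimality of $a$ excludes an augmenting path from these roots. It also excludes an optional outer node. Perform the usual dual adjustment by $\theta_i$.

This adjustment is feasible. Unreleased outer nodes had $y\le-\theta_i$, and inner blossoms had $z\ge2\theta_i$. Explicit arcs from outer nodes to unreached nodes had slack at least $\theta_i$. By parity, explicit arcs between different outer blossoms had slack at least $2\theta_i$. The adjustment raises $\mathrm{val}$ by $\theta_i$ for each root.

*Counting dual steps.* Let $T_i$ be their number in scale $i$, with $T_0=0$, and put $\Psi=\mathrm{val}-y(X')$. By (3), $\Psi=c_{i-1}(\bar N')$ at the end of scale $i-1$, and $\Psi\le c_i(\bar N')$ throughout scale $i$. These two costs differ by at most $12\theta_{i-1}|R|$, because only explicit arcs contribute.

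At least a third of the nodes of any blossom are released. So each dual step raises $z$ on at most $3|R|/(g\sqrt n)$ large blossoms. The operations that start a scale never raise $y$. After these operations we therefore have
$$\frac{c_i(\bar N')-\Psi}{\theta_i}=O\Big(gs+\frac{sT_{i-1}}{\sqrt n}\Big).$$

Let $a^*$ be the number of active nodes. At the start of a scale, each active node is released, was covered by the old $N$ or an old blossom, or belongs to $X'$. Thus $a^*=O(s)$. Releases add at most $2s$ active nodes in total. Every dual step raises $\Psi/\theta_i-a^*$ by at least
$$|X|/8-|X'|\ge f_i/16.$$
Hence $T_i=O(g\sqrt n+T_{i-1})$. Since $k$ is constant, $T_i=O(g\sqrt n)$.

Each step concerns only the explicit arcs, their ends and the mates of those ends. It takes $\tilde O((sd)^{1+o(1)})$ time. After scale $k$, the matching $\bar N$ and the duals form a state for $c_k$ on all of $H$, with $O(s/\sqrt n)$ exposed nodes. By (T1), we complete it to a certificate in $\tilde O(ms/\sqrt n)=\tilde O(sd\sqrt n)$ time. Finally, $|c_k-c|\le7\eta$. □

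### 2.4. Drawing predictions

The main algorithm works in phases on a shrinking network $H$, initially $G$. We call the nodes of $G$ *points*. The nodes of $H$ are disjoint sets of points. Each arc of $H$ is an arc $uv$ of $G$ with cost $c_H(uv)=c(uv)+\pi(u)+\pi(v)$, where the known offsets $\pi$ come from Lemma 2(d).

A point $v$ has weight $\omega(v)=\lceil\deg_G(v)/d\rceil$, and a node has the total weight of its points. All weights sum to at most $3n$.

Let $J$ be the graph on the points of $H$ that contains the arcs of $H$, called *outer*, and the arcs swallowed by contractions, called *inner*. Each node of $H$ is connected in $J$. Put $D=\lceil n^{1/4}\rceil$. Whenever we draw a prediction, $J$ will be connected with diameter $O(D\log n)$.

To draw a *prediction*, give each arc $e$ of $J$ the length
$$\lceil4\log_2n\rceil+\iota_e-\xi_e.$$
Here $\iota_e$ is $1$ for inner arcs and $0$ for outer arcs. The integers $\xi_e\ge0$ are independent, with $\Pr[\xi_e\ge i]=2^{-i}$. Choose a point $o$ uniformly and compute a shortest-path tree from it. With probability at most $n^{-2}$ some length is not positive, and then we use any spanning tree.

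Set $x(o)=\tau$ and solve, along the tree, the equations
$$x(u)+x(v)=c(uv)\ \text{ (outer)},\qquad x(u)+\pi(u)=x(v)+\pi(v)\ \text{ (inner)}.$$
In each node choose a point $v$ with probability proportional to its weight. The predicted value of that node is $x(v)+\pi(v)$. This defines a vector $q_\tau=p+\tau\chi$ in $\tilde O(m)$ time.

For a set $F$ of outer arcs, let $W(F)$ be the weight of the nodes whose chosen tree path meets $F$. Suppose that a vector $y^*$ satisfies $|c_H(ab)-y^*(a)-y^*(b)|\le\sigma$ on all outer arcs outside $F$. Put $\tau^*=y^*(\text{node of }o)-\pi(o)$. Then
$$|q_{\tau^*}-y^*|\le n\sigma\quad\text{outside a set of weight }W(F).\tag{5}$$

**Lemma 6.** *In each phase one can define numbers $\Gamma(F)\ge0$ with the following properties.*

(a) *For any chain of sets fixed before the drawing, with probability at least $1/2$ all its members satisfy $W(F)=O(\log n)(\Gamma(F)+1)$.*

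(b) *If the arcs of $F_i$ cease to be outer arcs in phase $i$, then $\sum_i\Gamma_i(F_i)=\tilde O(nD)$.*

*Proof.* Choose $C=O(D\log^2n)$ greater than $\lceil4\log_2n\rceil+1$ times the diameter bound. Let $\phi(u,v)$ be the expectation of the minimum of $C$ and the length of a shortest simple $u$–$v$ path. Set $\phi(u,v)=C$ once either point has left. Then $-1\le\phi\le C$, and $\phi$ never decreases during the algorithm.

Let $\phi_F$ result from raising the lengths in $F$ by one. Define
$$\Gamma(F)=\frac1{|V(J)|}\sum_{u,v\in V(J)}\omega(v)\big(\phi_F(u,v)-\phi(u,v)\big).$$

Raise the arcs of $F$ one at a time, in a fixed order. All distances stay below $C$. If an initial shortest $u$–$v$ path meets $F$, then it is still shortest just before the first of its arcs is raised.

Fix all random lengths except that of the arc $e$ about to be raised. The event that $e$ lies on a shortest $u$–$v$ path has the form $\xi_e\ge a$, with $a\ge0$. Given this event, $\xi_e\ge a+1$ has probability $1/2$. In that case, the raise increases the distance by one. Summing over $e$, the probability that an initial shortest path meets $F$ is at most $2(\phi_F-\phi)(u,v)$. So, apart from the event of a nonpositive length, $W(F)$ has expectation at most $2\Gamma(F)$.

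For each of the $O(\log n)$ relevant integers $i\ge0$, take the largest member of the chain with $\Gamma\le2^i$. Markov's inequality and a union bound prove (a).

For (b), each $\phi(u,v)$ increases by at most $C+1$ overall. Order the points by the time they leave. While the $j$-th last point is present, $|V(J)|\ge j$. Hence the sum is at most $3n(C+1)\sum_{j\le n}1/j$. □

### 2.5. The algorithm

We first explain how to choose $\tau$. Suppose that Reduce has produced $Q$ from a $3\nu$-certificate. For a part $P$ and any $v\in P$, put
$$b(P)=\lambda_f(S)/2-f(v)+\mu_P(v).$$
By Lemmas 2 and 3, every arc $PP'$ has cost $b(P)+b(P')+O(n^2\nu)$. A prediction passes to $Q^-$ by giving $P$ the value $q_\tau(v)+\mu_P(v)$, where $v$ is a designated heaviest member of $P$.

**Procedure Search$(s,\eta)$.**

1. Put $\rho=n^3\nu$. Let $\tau_0$ be an $\omega$-weighted median of the numbers $\tau_P=\chi(P)(b(P)-p(P))$.
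2. Whenever $|\tau_P-\tau_0|>\rho$, change $p(P)$ so that $\tau_P=\tau_0$.
3. Starting with the interval $[\tau_0-\rho,\tau_0+\rho]$, apply Lemma 5 to $Q^-$ and $q_\tau$, where $\tau$ is the midpoint. Return a certificate if one is found. Otherwise, keep the lower half if most excesses in the packing have positive slope in $\tau$, and the upper half if not. Repeat, giving up after a trial on an interval shorter than $\eta/4$.

All costs minus predicted values are $O(\rho)$, so Lemma 5 applies when $\nu/\eta=n^{O(1)}$.

**Algorithm 1** to construct a certificate.

**Input:** A network $G$ with an optimal perfect matching $M$. Of parallel arcs, keep a cheapest one, preferring $M$.

**Output:** A certificate for $G$.

Repeat the following phase.

1. Keep the component of $H$ with most nodes, and solve the others recursively. If $H$ is empty, stop. Run a breadth-first search in $J$. If some layer has at most $1/D$ times as many points as each of its two sides, delete the nodes that meet it, together with their mates, and repeat this step.
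2. Draw logarithmically many independent predictions. Apply Lemma 4 to each, and take the smallest $\nu$ with its certificate. If $\nu=0$, stop.
3. Form the critical network $H^+$ by joining a new node $r$, of weight zero, to all nodes at cost zero. Apply Reduce to obtain $Q$. The ground set is $V(H^+)$.
4. For $j=1,2,\dots$, put $s_j=s_0g^j$ and $\eta_j=\nu n^{-4j}$, and run Search$(s_j,\eta_j)$ with every prediction. Continue until a certificate is returned.
5. Apply Reduce to $Q$ with this certificate and the same ground set, obtaining $Q'$. Replace $H$ by $(Q')^-$.

After stopping, undo the steps in reverse order. For Steps 3 and 5, use (T2), the reversal of Reduce, and Lemma 2(c). For Step 1, unite the certificates of the components and reinsert the deleted nodes by (T1).

If Step 1 finds no suitable layer, then the smaller side grows by a factor $1+1/D$ per layer. So the diameter of $J$ is $O(D\log n)$, as required. Step 4 ends at an index $j=O(1/\delta)$, since no packing has more than $3n$ links. The artificial arcs leave with the exposed node in Step 5, if not earlier. By Lemma 2, $M$ stays optimal in $H$ and in all recursive calls.

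We now show that each phase pays for itself. In the network $H^+$ of a phase, let $S^\circ$ be the smallest level set with more than half of the nodes. Put $\lambda=\lambda(S^\circ)$. Let $\lambda_u=\lambda$ for $u\in S^\circ$, and let $\lambda_u=U(u,v)$, with any $v\in S^\circ$, otherwise. Define
$$y^*(u)=\lambda_u-\lambda/2-\mu(u).$$
Since $U(u,v)\le\max(\lambda_u,\lambda_v)$ and $\lambda_u,\lambda_v\ge\lambda$, we have
$$t(u,v)-y^*(u)-y^*(v)=U(u,v)-\lambda_u-\lambda_v+\lambda\le0.\tag{6}$$

Let $F_\sigma$ be the set of arcs of $H$ with $|c_H(uv)-y^*(u)-y^*(v)|>\sigma$. These sets form a chain that is fixed before Step 2.

A node is *lost* in a reduction if it lies outside $S$ or is not the designated heaviest member of its part. Let $\Lambda$ be the weight lost in the two reductions of the phase. Whenever its node is lost, a point either leaves or enters a node of at least twice the weight. Hence the values $\Lambda$ sum to $O(n\log n)$.

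**Lemma 7.** *If Step 4 ends at index $j$, there is a $\sigma$ such that all arcs of $F_\sigma$ cease to be outer arcs in this phase, and every prediction satisfies*
$$W(F_\sigma)+\Lambda\ge s_{j-1}/2.$$

*Proof.* By Lemma 2(d), the nodes of $Q'$ and their union are level sets of $H^+$. The union contains $S^\circ$, and no single node of $Q'$ does. So $\lambda$, and every $\lambda_u$ with $u$ in the union, is a value of $U$ between two different nodes of $Q'$.

Apply Lemma 3 to the second reduction. Together with (6), it gives a $\sigma=O(n^2\eta_j)$ with two properties. First, no arc of $F_\sigma$ survives in $Q'$. Second,
$$c_H(uv)\ge t(u,v)\ge y^*(u)+y^*(v)-\sigma\tag{7}$$
for every arc of $H$ whose ends lie in different nodes of $Q'$.

For a path link $P$ with ends $u,v$, apply Lemma 2(b) to $M\triangle P$ together with the pair $uv$. This gives
$$c_H(P\cap M)-c_H(P\setminus M)\le t(u,v)\le y^*(u)+y^*(v).\tag{8}$$

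For a node $P$ of $Q$, put $y^*(P)=y^*(v)+\mu_P(v)$. This does not depend on $v\in P$, because $P$ lies inside $S^\circ$ or is disjoint from it. By Lemma 2(d), the inequalities (6)–(8) also hold in $Q$.

Fix a prediction, and let $\tau^*$ be as in (5). Call a node of $H$ *good* if it satisfies the bound in (5), it is not lost in the first reduction, and its part is not lost in the second. Call a node of $Q^-$ good if it contains a good node of $H$.

In either network, the nodes that are not good have weight at most $W(F_\sigma)+\Lambda$. Distinct good nodes lie in different nodes of $Q'$. By (5), (7) and (8), the excess under $q_{\tau^*}$ of any link between good nodes is at most
$$3n\sigma<\eta_{j-1}/2,\qquad\text{where }\eta_0=\nu.\tag{9}$$

If $j=1$, Lemma 4 provides a packing of $s_0$ links with excess at least $\nu$ under $q_{\tau^*}$. Each has an end that is not good, and the claim follows.

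Now let $j\ge2$, and suppose that $W(F_\sigma)+\Lambda<s_{j-1}/2$. The call Search$(s_{j-1},\eta_{j-1})$ failed, so it found packings of size $s_{j-1}$. Thus $Q^-$ has weight at least $2s_{j-1}$, and most of this weight is good.

By Lemma 3 for the first reduction, $|b-y^*|=O(n^2\nu)$. So every good node has $|\tau_P-\tau^*|=O(n^2\nu)$. It follows that $\tau^*$ lies in the initial interval, and that Search changes no good prediction.

In each packing, most links have two good ends. By (9), each such link has
$$(\text{slope})\cdot(\tau-\tau^*)>\eta_{j-1}/2.$$
Hence Search always keeps the half that contains $\tau^*$, and every trial has $|\tau-\tau^*|>\eta_{j-1}/4$. This is impossible in the last trial. □

**Theorem 1.** *If $M$ is optimal, then with high probability Algorithm 1 constructs a certificate in $\tilde O(mn^{3/4+3\delta})$ time.*

*Proof.* Correctness follows from Lemmas 2–5. With high probability, each phase has a prediction that satisfies Lemma 6(a) for the chain $F_\sigma$. Apply Lemma 7 to that prediction. The additive term $O(\log n)$ is negligible against $s_{j-1}\ge\sqrt n$. By Lemma 6(b) and the bound on lost weight,
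$$\sum_{\text{phases}}s_{j-1}=\tilde O(nD)=\tilde O(n^{5/4}).$$
In particular, there are $\tilde O(n^{3/4})$ phases.

Step 4 takes $\tilde O(s_jd\,n^{1/2+2\delta})$ time in a phase. Since $s_j=gs_{j-1}$, these times sum to $\tilde O(mn^{3/4+3\delta})$.

When Step 1 deletes a layer, all points on at least one of its sides leave $H$. Thus the deleted layers contain at most $n/D$ points altogether. Finding them and reinserting the deleted nodes takes $\tilde O(mn/D)$ time. All other work outside recursion takes $\tilde O(m)$ time per phase.

Every recursive call has at most $n/2$ nodes. The calls contain no artificial arcs, and their arc sets are pairwise disjoint. So the bounds for successive levels of recursion decrease geometrically. We take the numbers of repetitions logarithmic in the original input size, and a union bound then covers all calls. □

### 2.6. Solving the inverse problem

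To test an arbitrary perfect matching $M$, run Algorithm 1 with the time limit of Theorem 1. Reject if the limit is exceeded or a step cannot be executed. Otherwise, accept only if the output is a laminar family of odd sets with $z\ge0$, the inequalities (2) hold, and $\mathrm{val}=c(M)$. This check takes $\tilde O(m)$ time.

By (3), an accepted matching is optimal. By Theorem 1, an optimal matching is accepted with high probability.

Besides operations on the graph, the test uses additions, comparisons, and multiplications and divisions by integers of size $n^{O(1)}$. Only ratios of size $n^{O(1)}$ are rounded, which can be done by binary search. The costs passed between phases and to recursive calls are sums of costs of the current input. So rational data keep polynomial encoding length, and the test is strongly polynomial.

Using this test in the binary search of Lemma 1, with $\delta=\varepsilon/4$, gives the main result.

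**Theorem 2.** *For every fixed $\varepsilon>0$, a strongly polynomial randomized algorithm solves the problem (1), with arbitrary real data, in $O(mn^{3/4+\varepsilon})$ time. Its answer is correct with probability at least $1-1/n$, and any vector that it returns is feasible.*

## 3. Inverse assignment problem

When $G$ is bipartite, the problem (1) is the inverse assignment problem. Theorem 2 applies and is polynomially faster than the $O(mn\log n)$ algorithm of [17].

A better bound for this case, however, already follows from the literature. As observed in [17], the optimality test amounts to detecting a negative cycle in the residual digraph. Hair, Li, Li and Zhang [9] compute shortest paths in real-weighted digraphs in $m^{1+o(1)}$ time with high probability. With Lemma 1, this gives the same bound for the inverse assignment problem.

That reduction does not extend to general networks, where a negative closed alternating walk need not contain a negative alternating cycle. The contribution of Theorem 2 is therefore the nonbipartite case.

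### 3.1. Comparison of algorithm efficiency

Table 1 lists the bounds for the problem (1). Here $N$ bounds the absolute values of integer profits and modification bounds.

| Method | Network | Data | Type | Time |
|---|---|---|---|---|
| Liu and Yao [13] | general | real | deterministic | $O(mn^3)$ |
| Tayyebi [17] | general | real | deterministic | $O(n^3\log n)$ |
| [17] with [8] | general | real | deterministic | $O(n(m+n\log n)\log n)$ |
| [17] with [4] | general | integer | deterministic | $O(m\sqrt n\log(nN)\log n)$ |
| [17] with [9] | bipartite | real | randomized | $m^{1+o(1)}$ |
| Theorem 2 | general | real | randomized | $O(mn^{3/4+\varepsilon})$ |

**Table 1.** Running times for the inverse problem.

Among the strongly polynomial bounds for general networks, Theorem 2 gains a factor of at least $n^{1/4-\varepsilon}$ for every $m$. For integer data of polynomial size, the scaling algorithm of [4] remains faster.

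## 4. Conclusions

We have shown that the inverse maximum perfect matching problem under the bottleneck-type Hamming distance can be solved in strongly polynomial time $O(mn^{3/4+\varepsilon})$, with high probability and with the algorithm of [15] as a subroutine. The exponent balances two costs: about $mn/D$ for reinserting separators, and about $m\sqrt n\,D$ for correcting predictions in a network of diameter about $D$. Our algorithm is Monte Carlo, and we claim no improvement of the deterministic bounds.
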